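\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Buffer Cost of Distributed Control in Stochastic Networks with Independent Local Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic practical question is how much extra buffer space a stochastic network needs because its control is distributed. This paper answers it, up to logarithmic factors, for networks of local controllers that interact only through queues and whose states are mutually independent and i.i.d.\ over time, with known probabilities. Take any centralized policy, even one with infinite buffers and knowledge of the future. Let $\sigma_n$ bound both its average backlog at queue $n$ and the per-slot traffic limit of a queue. A \emph{multiscale floating-queue} algorithm matches the frequency of each of its actions within a factor $1\pm\epsilon$, using buffers of size $O(\ell^2\sigma_n)$ that each overflow at rate at most $\epsilon$. Here $\ell=\log(2m\max_n\sigma_n/\epsilon)$, and $m$ bounds the number of actions of one controller. The parameters are set offline, after which neighbors exchange $O(\ell)$ real numbers per slot. The constants are absolute, so the size and diameter of the network play no role. If one exchange takes $\tau$ slots, the local parameters are bounded, and all $\sigma_n=\sigma$, the worst-case buffer requirement is shown to be $\sigma+\sqrt{\sigma\tau}$ up to logarithmic factors.
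\end{abstract}

\section{Introduction}
In stochastic network optimization, controllers observe random states, move packets between queues, and try to keep a time average cost small \cite{Neely}. Backpressure \cite{TE} and drift-plus-penalty owe much of their popularity to the fact that they often need only the backlogs of neighboring queues. Their weakness is that these backlogs are large.

Much work has gone into reducing them. Placeholder packets \cite{HN}, LIFO service \cite{LIFO}, and shadow queues \cite{BSS} reduce delay, and finite buffers are treated in \cite{GLS,LMS}. The starting point of this paper is the floating queue of Supittayapornpong and Neely \cite{SN}, who seek a distributed algorithm with near-optimal utility and small buffers. They let counters drive the decisions, while a finite buffer follows along, dropping packets when it is full and sending fake packets when it is empty. Under a Slater condition and a sharp, unique dual optimum, the drop rate is exponentially small in the buffer size. The constants in this bound depend on the network, and the bound does not say whether another policy could manage with far less space.

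There is a reason to fear that one could. A central controller can answer a burst at one end of the network by acting immediately at the other end. A distributed controller hears of the burst only after a time proportional to the distance, and in the meantime the backlog moves like a random walk. This suggests a penalty that grows like the square root of the diameter.

Comparisons with the best policy are scarce, even without this difficulty. Exact optimal control of queueing networks is intractable \cite{PT}. Recent optimality results concern heavy traffic with a single bottleneck \cite{XSRG,NBM}, and more general networks are approached through diffusion approximations \cite{AGHS}. For one queue, knowledge of the future can save a logarithmic factor in backlog \cite{SSX}. The effect of local information is better understood for linear systems with quadratic cost. There, optimal controllers under communication delays are known \cite{LL}, and local controllers approach the centralized optimum under uniform stabilizability and a bound on the growth of the graph \cite{SLQWA}. Those models have no hard buffers or discrete actions, and long queueing networks are not uniformly stabilizable.

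This paper shows that there is no penalty for distance. The setting is a network of local controllers with independent i.i.d.\ states of known distribution and no joint constraints on their actions. Let $\delta$ be the per-slot traffic limit of a queue, and let one exchange of messages between neighbors take $\tau$ slots. Suppose some policy, which may be centralized and may see the future, has average backlogs at most $\sigma_n$, where $\sigma_n\ge\delta$. Theorem~\ref{thm:main} gives a distributed algorithm with the same action frequencies up to a factor $1\pm\epsilon$, drop rate at most $\epsilon$ per queue, and buffer sizes
\begin{equation}\label{eq:intro}
B_n=O\Bigl(\ell^2\,\sigma_n\sqrt{1+\tau\delta/\smin}\Bigr),\quad \ell=\log\frac{2m\tau\smax}{\epsilon}.
\end{equation}
Here $m$ bounds the number of actions of one controller, and each message holds $O(\ell)$ real numbers. The hidden constants are absolute, and no Slater or uniqueness condition is used. The parameters of the algorithm are chosen centrally, before it starts. Their existence follows from a fixed point argument. If the logarithm of the network size is added to $\ell$, they can be computed from one cone program and a linear number of least-squares problems. Section~\ref{sec:lower} shows that one logarithm in \eqref{eq:intro} is necessary, and that the dependence on $\tau$ is optimal in the worst case up to logarithms.

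Roughly, a disturbance that is $t$ slots old need only be corrected within $t$ hops. Spreading the remainder over those hops leaves about $1/t$ in each buffer, and these amounts are square summable. The algorithm does this for all disturbances at once. It splits them into time scales and runs an accelerated form of backpressure on one fake queue per scale.

Several ingredients are borrowed. The floating queue and the idea behind Lemma~\ref{lem:path} come from \cite{SN}. Linear control rules for production and storage appear in \cite{Graves,AN}. The solver is Nesterov's \cite{Nesterov}, and momentum was used in backpressure in \cite{LESB}. The local rounding follows the self-balancing walk \cite{ALS}. The bound on arbitrary policies adapts the level-one inequality of Boolean analysis \cite{Talagrand}. The weights are found by the resistance-increase argument of \cite{CKMST} or by Nash's fixed point map \cite{Nash}.

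Section~\ref{sec:model} sets up the model, and Section~\ref{sec:det} gives a deterministic problem that constrains every policy. Section~\ref{sec:alg} defines the algorithm, and Section~\ref{sec:perf} analyzes it. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} lists what remains open.

\section{System Model}\label{sec:model}
The network has queues $n\in\set N=\{1,\dots,N\}$ and finitely many controllers $c$, and it runs in slots $t\in\{0,1,2,\dots\}$. It is the model of \cite{SN} with the state and the decision split into local parts. Throughout, $\norm{\cdot}$ is the Euclidean norm, $[x]^+=\max[x,0]$, and $\preceq$ is the positive semidefinite order.

\subsection{Network State}
Controller $c$ observes a state $S_c(t)$ in a finite set $\set S_c$. These sets are disjoint, with union $\set S$. The variables $S_c(t)$ are independent over both $c$ and $t$, and $\prob{S_c(t)=s}=\pi_s>0$ for $s\in\set S_c$.

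\subsection{Control Decision}
In state $s$, the controller picks one action from a finite nonempty set $\set A_s$. These sets are disjoint. Their union over $s\in\set S_c$ is $\set A_c$, and their union over all states is $\set A$. Action $a$ costs $f_a\in\mathbb R$ and moves $\mu_{ij}^a\in\mathbb Z_+$ packets from $i$ to $j$, where $i,j\in\set N\cup\{0\}$ and $0$ stands for the outside. Let $v_a\in\mathbb Z^N$ be its net effect on the queues, and let $V$ be the matrix with columns $v_a$. The vector $A(t)\in\{0,1\}^{\set A}$ indicates the actions taken in slot $t$.

A controller is \emph{adjacent} to a queue if one of its actions moves packets into or out of that queue. Fix positive integers $m,\nu,\Delta$ such that $\abs{\set A_c}\le m$, every action has $\sum_{i,j}\mu^a_{ij}\le\nu$, and every queue is adjacent to at most $\Delta$ controllers. Then $\norm{v_a}\le2\nu$, and
\[
\delta\triangleq\Delta\nu
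\]
bounds the total arrivals $\mu_n^{\rm in}(t)$ and total services $\mu_n^{\rm out}(t)$ of any queue.

For example, a controller may be a source that admits traffic, or a transmitter that selects a link, a commodity, and a power level. Both simulated networks of \cite{SN} have this form. Interference is covered only among links run by the same controller.

\subsection{Standard Queue}
A \emph{reference policy} is any random sequence of actions, allowed by the states, for which the backlogs
\[
Q(t+1)=Q(t)+VA(t)
\]
stay nonnegative from some fixed $Q(0)\ge0$. Its actions may depend on all states, including future ones. A vector $p\in\mathbb R^{\set A}$ is \emph{attainable with} $\sigma=(\sigma_1,\dots,\sigma_N)$ if some reference policy has $p$ as a limit point of $\frac1T\sum_{t<T}\E A(t)$ and satisfies
\begin{equation}\label{eq:ref}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E Q_n(t)\le\sigma_n\quad\forall n\in\set N.
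\end{equation}
Let $f^{\rm(opt)}(\sigma)$ be the infimum of $\sum_ap_af_a$ over such $p$. It is always assumed that $\sigma_n\ge\delta$, and the smallest and largest entries of $\sigma$ are written $\smin$ and $\smax$.

Policies that drop packets, or that send blank packets from an empty queue, are covered as well. Attach to each queue $\Delta$ further controllers that may each discard or insert up to $\nu$ packets. This doubles $\Delta$, and the rate of deliberate drops becomes a linear function of $p$.

\subsection{Real Queue}
The algorithm of this paper stores real packets as in \cite{SN}. Queue $n$ has a buffer of size $B_n$ and real backlog $Q^r_n(t)$, with $Q_n^r(0)=0$. Real packets are served first, and a transmission that finds too few is filled with fake packets, which are not stored. If $\mu^r_n(t)\le\mu^{\rm in}_n(t)$ real packets arrive, the drops and the backlog are
\begin{align*}
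d_n(t)&=[Q_n^r(t)+\mu_n^r(t)-B_n]^+,\\
Q^r_n(t+1)&=[Q^r_n(t)-\mu^{\rm out}_n(t)]^++\mu^r_n(t)-d_n(t).
\end{align*}
Exogenous arrivals are real. Costs depend only on the actions, and delivered throughput equals admissions less drops.

\subsection{Distributed Policies}
Time is cut into \emph{exchanges} of $\tau\ge1$ slots. At the start of an exchange, each controller sends a message to each adjacent queue. By its end, each queue has replied to each adjacent controller. A queue knows only its own history and the messages it has received. A policy is \emph{$\tau$-distributed} if every controller acts on its own current and past states, private randomness, and the replies received so far. The policy may be designed with full knowledge of the network and of $\pi$.

\section{Deterministic Problem}\label{sec:det}
Fix $\sigma$, $\tau$, $\epsilon\in(0,1)$, and an integer
\begin{equation}\label{eq:K}
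K\ge(C_0\,m\tau\smax/\epsilon)^2,
\end{equation}
where $C_0$ is a sufficiently large absolute constant. Define
\[
\lambda=\sqrt{60\ln K},\quad\kappa=64\lambda,\quad\beta=(8\nu\lambda)^2,\quad h_i=2^i\frac{\smin}{\delta}.
\]
Let $I$ be the first index with $h_I\ge K$. Then $1\le I\le\lceil\log_2K\rceil$ and $h_I<2K$.

For a frequency vector $p$, the mean effects of a state and of a controller are
\[
\bar v_s=\frac1{\pi_s}\sum_{a\in\set A_s}p_av_a,\qquad\bar v_c=\sum_{a\in\set A_c}p_av_a.
\]
Let $W$ be the $N\times\abs{\set S}$ matrix whose column $s\in\set S_c$ is $\sqrt{\pi_s}(\bar v_s-\bar v_c)$, and let $W^{(c)}$ be the block of columns in $\set S_c$. The matrix $W$ is linear in $p$. It describes the disturbance that the random states inject into the queues. A subscript $n$ or $a$ on a matrix selects a row.

A \emph{correction} is a vector $x\in\mathbb R^{\set A}$ with $\sum_{a\in\set A_s}x_a=0$ for every $s$. The deterministic problem has variables $p\ge0$ and matrices $X_1,\dots,X_I\in\mathbb R^{\set A\times\set S}$ whose columns are corrections:
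\begin{align}
\text{Minimize}\quad&\textstyle\sum_ap_af_a\label{eq:prog}\\
\text{Subject to}\quad&\textstyle Vp=0,\quad\sum_{a\in\set A_s}p_a=\pi_s\quad\forall s,\notag\\
&\textstyle\sum_{i=1}^Ih_i\norm{(W+VX_i)_n}^2\le\kappa^2\sigma_n^2\quad\forall n,\label{eq:cq}\\
&\textstyle\sum_{i=1}^Ih_i^{-1}\norm{(X_i)_a}^2\le\kappa^2p_a^2\quad\forall a.\label{eq:ca}
\end{align}
After taking square roots, this is a second-order cone program. The matrix $X_i$ is the correction made on time scale $h_i$, and $W+VX_i$ is the part of the disturbance left in the buffers on that scale.

\begin{theorem}\label{thm:converse}
If $p$ is attainable with $\sigma$, then $p$ is part of a feasible solution of \eqref{eq:prog}. In particular, the optimal value of \eqref{eq:prog} is at most $f^{\rm(opt)}(\sigma)$.
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{Multiscale Floating-Queue Algorithm}\label{sec:alg}
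Fix a feasible $p$ and delete the actions with $p_a=0$. Since $\sum_{a\in\set A_c}p_a=1$ for each $c$,
\begin{equation}\label{eq:rows}
\textstyle\sum_ap_a\abs{v_{a,n}}\le\delta,\qquad\norm{W_n}^2\le\Delta\nu^2\le\delta^2.
\end{equation}
The algorithm does not store the matrices $X_i$. It uses $p$ and one \emph{weight} $\omega_j>0$ for each $j\in\set J\triangleq\set N\cup\set A$. Set
\begin{gather*}
k=\bigl\lceil\max[4\ln(4K),(32\kappa\lambda)^2h_0/\tau]\bigr\rceil,\\
T_i=k\tau2^i,\qquad L=k\tau/h_0.
\end{gather*}
Then $T_i=Lh_i$ and
\begin{equation}\label{eq:L}
(32\kappa\lambda)^2\le L=O\bigl((1+\tau\delta/\smin)\ln^2K\bigr).
\end{equation}

\subsection{Fake Queues}
Define
\[
\alpha_n=\frac{\omega_n}{\sigma_n^2},\qquad\alpha_a=\frac{\omega_a}{p_a^2}+\frac1{\delta p_a}\sum_n\omega_n\abs{v_{a,n}}.
\]
Given an imbalance $b\in\mathbb R^N$, scale $i$ looks for a correction $x$ that nearly minimizes
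\[
F_i(x;b)=h_i\sum_n\alpha_n(b+Vx)_n^2+h_i^{-1}\sum_a\alpha_ax_a^2.
\]
Put $\gamma_i=\sqrt{1+4^i}$. Starting from $x^0=y^0=0$, iterate
\begin{align}
q&=b+Vy^l,\qquad P_a=\textstyle\sum_n\alpha_nq_nv_{a,n},\notag\\
x_a^{l+1}&=y_a^l-\gamma_i^{-2}\bigl[y_a^l+h_i^2(P_a-\bar P_s)/\alpha_a\bigr],\quad a\in\set A_s,\label{eq:iter}\\
y^{l+1}&=x^{l+1}+\tfrac{\gamma_i-1}{\gamma_i+1}(x^{l+1}-x^l).\notag
\end{align}
Here $\bar P_s$ is the average of $P_a$ over $\set A_s$ with weights $1/\alpha_a$. The signed number $q_n$ is the backlog of the $i$th \emph{fake queue} at $n$, and $P_a$ is a weighted backpressure. The iterate $x^l$ with $l=k2^i$ is a correction that is linear in $b$. It is denoted by $M_ib$.

Below, $b$ is always a sum of contributions, each known to one controller and supported on its adjacent queues. One iteration then takes one exchange. Each controller sends its share of $q_n$ to queue $n$, and the queue returns the sum. Hence $M_ib$ is computed in $T_i$ slots, and each controller ends up with its own entries.

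\subsection{Local Decisions}
Controller $c$ keeps a vector $r_c(t)$ supported on its adjacent queues, with $r_c(0)=0$. Its covariance matrix under $p$ is
\begin{align}
\Gamma_c&=\textstyle\sum_{a\in\set A_c}p_a(v_a-\bar v_c)(v_a-\bar v_c)^\top\notag\\
&=\textstyle W^{(c)}W^{(c)\top}+\sum_{s\in\set S_c}\sum_{a\in\set A_s}p_av_a(v_a-\bar v_s)^\top.\label{eq:gamma}
\end{align}
In slot $t$ it forms, for each $s\in\set S_c$ and $a\in\set A_s$,
\begin{equation}\label{eq:x}
x_a(t)=-p_a(v_a-\bar v_s)^\top r_c(t)/\beta+x_a^{\rm net}(t),
\end{equation}
where $x^{\rm net}(t)$ is the correction defined in \eqref{eq:net}. The controller is \emph{regular} in slot $t$ if $\abs{x_a(t)}\le p_a$ for all $a\in\set A_c$.

A regular controller in state $s$ draws $a\in\set A_s$ with probability $(p_a+x_a(t))/\pi_s$ and records
\[
\eta_c(t)=v_a-\textstyle\sum_{a'\in\set A_c}(p_{a'}+x_{a'}(t))v_{a'}.
\]
An irregular controller draws $a$ with probability $p_a/\pi_s$ and records $\eta_c(t)=0$. Its error is left to the real buffers and never enters the counters. In both cases,
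\begin{equation}\label{eq:r}
r_c(t+1)=(\Id-\Gamma_c/\beta)r_c(t)+\eta_c(t).
\end{equation}

\subsection{Time Scales}
Let $u(t)\in\mathbb R^{\set S}$ have blocks $u_c(t)=W^{(c)\top}r_c(t)/\beta$. Put $b_0(t)=Wu(t)$, with $b_0(t)=0$ for $t<0$. For $1\le i\le I+1$, cut time into frames $[jT_i,(j+1)T_i)$. For $t$ in frame $j$, let $b_i(t)$ be the average of $b_0$ over frame $j-2$. Define
\begin{equation}\label{eq:net}
x^{\rm net}(t)=\sum_{i=1}^IM_i\bigl(b_i(t)-b_{i+1}(t)\bigr).
\end{equation}
The input $b_i-b_{i+1}$ is constant on each frame of scale $i$ and is known a full frame in advance. The iteration \eqref{eq:iter} runs during that preceding frame. The algorithm is therefore $\tau$-distributed, and every message consists of $I$ real numbers.

\section{Performance Analysis}\label{sec:perf}
The analysis first chooses weights for which the computed corrections nearly satisfy \eqref{eq:cq} and \eqref{eq:ca}. It then shows that the net input of each queue is the increment of a concentrated process plus a small error. A sample path argument turns this into a bound on drops.

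\subsection{Choice of Weights}
\begin{lemma}\label{lem:solver}
For all positive weights and all $b$,
\[
F_i(M_ib;b)-\min_xF_i(x;b)\le F_i(0;b)/(8K^2),
\]
where the minimum is over corrections.
\end{lemma}
\begin{IEEEproof}
Give the space of corrections the inner product $\sum_a\alpha_ax_ax_a'$. By \eqref{eq:rows} and Cauchy--Schwarz, $(Vx)_n^2\le\delta\sum_a\abs{v_{a,n}}x_a^2/p_a$. Hence
\[
\textstyle\sum_n\alpha_n(Vx)_n^2\le h_0^{-2}\sum_a\alpha_ax_a^2.
\]
So $h_iF_i/2$ is $1$-strongly convex and $\gamma_i^2$-smooth. Its gradient at $y^l$ is the bracket in \eqref{eq:iter}, so that iteration is Nesterov's constant-momentum method. After $l$ steps this method has optimality gap at most $2(1-1/\gamma_i)^l$ times the initial gap \cite[Sec.~2.2.1]{Nesterov}. Since $l=k2^i$ and $\gamma_i\le2^{i+1}$, the factor is at most $2e^{-k/2}\le1/(8K^2)$.
\end{IEEEproof}

For a tuple $X=(X_1,\dots,X_I)$ whose columns are corrections, define the \emph{loads}
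\begin{align*}
J_a(X)&=p_a^{-2}\textstyle\sum_ih_i^{-1}\norm{(X_i)_a}^2,\\
J_n(X)&=\sigma_n^{-2}\textstyle\sum_ih_i\norm{(W+VX_i)_n}^2\\
&\qquad+\delta^{-1}\textstyle\sum_ap_a\abs{v_{a,n}}J_a(X).
\end{align*}
Let $X(\omega)=(M_1W,\dots,M_IW)$.

\begin{lemma}\label{lem:weights}
There are positive weights with $J_j(X(\omega))\le16\kappa^2$ for all $j\in\set J$. If $K\ge\abs{\set J}$, such weights can be found by solving at most $\abs{\set J}+1$ least-squares problems.
\end{lemma}
\begin{IEEEproof}
Let $\abs\omega=\sum_j\omega_j$, and let $\Phi(\omega)=\min_X\sum_j\omega_jJ_j(X)$, with minimizer $X^*(\omega)$. By \eqref{eq:rows}, a feasible solution of \eqref{eq:prog} has all loads at most $2\kappa^2$. Thus $\Phi(\omega)\le2\kappa^2\abs\omega$.

The sum $\sum_j\omega_jJ_j(X)$ equals the sum of $F_i(x;b)$ over all $i$ and all pairs of corresponding columns $x$ of $X_i$ and $b$ of $W$. Lemma~\ref{lem:solver}, together with $\sum_ih_i<4K$ and $\norm{W_n}\le\sigma_n$, gives
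\begin{equation}\label{eq:excess}
\textstyle\sum_j\omega_jJ_j(X(\omega))\le\Phi(\omega)+\abs\omega/(2K).
\end{equation}

1) \emph{Existence.} For a probability vector $\xi$ on $\set J$, use the weights $\omega_j=\xi_j+1/\abs{\set J}$, and put $e_j(\xi)=[J_j(X(\omega))-16\kappa^2]^+$. These functions are continuous. By Brouwer's theorem, the map $\xi\mapsto(\xi+e)/(1+\sum_je_j)$ has a fixed point. There $e=\xi\sum_je_j$. If $e\neq0$, every $j$ with $\xi_j>0$ has load above $16\kappa^2$, so $\sum_j\omega_jJ_j>16\kappa^2$. But $\abs\omega=2$, so \eqref{eq:excess} bounds this sum by $4\kappa^2+1$. Hence $e=0$.

2) \emph{Computation.} Each $\sqrt{J_j}$ is the Euclidean norm of an affine function of $X$. Expanding the quadratic $\sum_j\omega_jJ_j$ about its minimizer and using the triangle inequality gives, for every $X$ and $j$,
\begin{equation}\label{eq:pyth}
\sum_{j'}\omega_{j'}J_{j'}(X)\ge\Phi(\omega)+\omega_j\Bigl(\sqrt{J_j(X)}-\sqrt{J_j(X^*)}\Bigr)^2.
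\end{equation}
Start with all weights equal to $1$. While some $j$ has $J_j(X^*(\omega))>8\kappa^2$, double $\omega_j$. By \eqref{eq:pyth} and $z^2+(z-z^*)^2\ge z^{*2}/2$, this raises $\Phi$ by at least $4\kappa^2$ times the increase of $\abs\omega$. So at all times
\[
4\kappa^2(\abs\omega-\abs{\set J})\le\Phi(\omega)\le2\kappa^2\abs\omega,
\]
that is, $\abs\omega\le2\abs{\set J}$. Each doubling adds at least $1$ to $\abs\omega$, so there are at most $\abs{\set J}$ of them. At the end, $\abs\omega\le2K$ and $\omega_j\ge1$. Then \eqref{eq:excess} and \eqref{eq:pyth} yield $\sqrt{J_j(X(\omega))}\le\sqrt8\kappa+1\le4\kappa$.
\end{IEEEproof}

From now on, the algorithm uses these weights.

\subsection{Concentration}
The next lemma is stated in a form that also serves the Appendix. Let matrices $\Lambda_c$ satisfy $W^{(c)}W^{(c)\top}\preceq\Lambda_c\preceq4\nu^2\Id$. Let $\eta_c(t)$, $t\in\mathbb Z$, be random vectors of norm at most $4\nu$. Given the past before slot $t$, assume that they are independent over $c$, with mean zero and covariance $\preceq2\Lambda_c$. Put $R_c=\Id-\Lambda_c/\beta$ and
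\[
r_c(t)=\sum_{j\ge0}R_c^j\eta_c(t-1-j),\qquad u_c(t)=W^{(c)\top}r_c(t)/\beta.
\]
The series converges because $\eta_c(t)$ lies in the range of $\Lambda_c$. The algorithm fits this description with $\Lambda_c=\Gamma_c$ and $\eta_c(t)=0$ for $t<0$, since a regular controller has $p_a+x_a(t)\le2p_a$.

A variable $Y$ is called \emph{$\psi$-light} if $Y=\sum_{t\le t_1}\sum_cz_c(t)^\top\eta_c(t)$ for some $t_1$ and deterministic vectors with
\[
\textstyle\sum_{t,c}z_c(t)^\top\Lambda_cz_c(t)\le\psi^2,\qquad\sup_{t,c}\beta\norm{z_c(t)}^2\le\psi^2.
\]
The sum of a $\psi$-light and a $\psi'$-light variable is $(\psi+\psi')$-light.

\begin{lemma}\label{lem:light}
(a) A $\psi$-light $Y$ has $\E Y=0$, $\E Y^2\le2\psi^2$, and
\[
\prob{\abs Y>\lambda\psi}\le2K^{-12},\quad\E\bigl[\abs Y\ind{\abs Y>\lambda\psi}\bigr]\le\psi K^{-5}.
\]
(b) $\sum_c\phi_c^\top r_c(t)$ is $(\beta\sum_c\norm{\phi_c}^2)^{1/2}$-light.\\
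(c) A finite sum $\sum_t\phi(t)^\top u(t)$ is $(\sum_t\norm{\phi(t)}^2)^{1/2}$-light.\\
In (b) and (c), the vectors $\phi$ are deterministic.
\end{lemma}
\begin{IEEEproof}
(a) Order the terms by $t$ and then by $c$. They are martingale differences bounded by $\psi/(2\lambda)$, and their conditional variances sum to at most $2\psi^2$. Freedman's inequality \cite{Freedman} states that differences bounded by $b$, with total conditional variance at most $v$, have a sum exceeding $y$ with probability at most $\exp(-y^2/(2v+2by))$. This gives the bound $2e^{-\lambda^2/5}=2K^{-12}$. Infinite sums follow by taking limits. The last claim follows by Cauchy--Schwarz.

(b) Here $z_c(t-1-j)=R_c^j\phi_c$, and $\sum_{j\ge0}R_c^{2j}\Lambda_c\preceq\beta\Id$.

(c) Write $W^{(c)}=\Lambda_c^{1/2}O_c$ with $O_c$ a contraction, and use an eigenbasis of $\Lambda_c$. In a direction with eigenvalue $\beta\rho$, where $0<\rho\le1$, let $\varphi(t)$ be the coordinate of $O_c\phi_c(t)$. The coordinate of $z_c(t)$ is
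\[
z(t)=\sqrt{\rho/\beta}\,\textstyle\sum_{j\ge0}(1-\rho)^j\varphi(t+1+j).
\]
The kernel $\rho(1-\rho)^j$ sums to $1$, so $\beta\rho\sum_tz(t)^2\le\sum_t\varphi(t)^2$. Cauchy--Schwarz gives $\beta z(t)^2\le\sum_{t'}\varphi(t')^2$. Directions with eigenvalue zero contribute nothing. Summing over directions and controllers proves (c).
\end{IEEEproof}

With $M_0=0$, define
\begin{equation}\label{eq:Z}
Z(t)=\sum_cr_c(t)+\sum_{i=0}^I(\Id+VM_i)\sum_{t'<t}\bigl(b_i(t')-b_{i+1}(t')\bigr).
\end{equation}

\begin{lemma}\label{lem:fluct}
Under the algorithm, for every $t$, the variable $x_a(t)$ is $(p_a/\lambda)$-light and $Z_n(t)$ is $\psi_n$-light, where $\psi_n\triangleq22\kappa\sqrt L\,\sigma_n$.
\end{lemma}
\begin{IEEEproof}
Write $X_i=M_iW$, and call $t-t'$ the \emph{age} of $u(t')$. For $i\ge1$, the average $b_i(t)$ involves only ages in $(T_i,3T_i)$. So the $i$th term of $x^{\rm net}_a(t)$ is a combination of the variables $(X_i)_au(t')$ with ages in $(T_i,6T_i)$ and coefficients of size at most $1/T_i$. Each age lies in at most three of these intervals. Hence the squared norm in Lemma~\ref{lem:light}(c) is at most
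\[
3\sum_{i=1}^I\frac{5\norm{(X_i)_a}^2}{T_i}\le\frac{240\kappa^2p_a^2}{L}\le\Bigl(\frac{p_a}{2\lambda}\Bigr)^2,
\]
by Lemma~\ref{lem:weights} and \eqref{eq:L}. By Lemma~\ref{lem:light}(b), the first term of \eqref{eq:x} is light with parameter $4\nu p_a/\sqrt\beta=p_a/(2\lambda)$. This proves the first claim.

In the cumulative sum of $b_i$ before time $t$, the coefficient of $Wu(t')$ lies in $[0,1]$. For $i\ge1$ it is $0$ at ages up to $T_i$ and $1$ at ages from $3T_i$ on. For $i=0$ it is $1$ at all positive ages. So the $i$th term of \eqref{eq:Z} is a combination of the vectors $(W+VX_i)u(t')$ with coefficients in $[-1,1]$. The ages lie in $(T_i,6T_i)$ for $i\ge1$ and in $(0,6T_0)$ for $i=0$. At most four terms share an age, so for coordinate $n$ the squared norm in Lemma~\ref{lem:light}(c) is at most
\[
4\sum_{i=0}^I6T_i\norm{(W+VX_i)_n}^2\le24L(h_0\delta^2+16\kappa^2\sigma_n^2).
\]
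Since $h_0\delta^2\le\sigma_n^2$, this is at most $(21\kappa\sqrt L\sigma_n)^2$. Finally, coordinate $n$ of $\sum_cr_c(t)$ involves at most $\Delta$ controllers. It is light with parameter $\sqrt{\Delta\beta}\le8\lambda\delta\le\kappa\sigma_n$.
\end{IEEEproof}

\subsection{Sample Path Analysis}
\begin{lemma}\label{lem:balance}
Under the algorithm, $\abs{\E A_a(t)-p_a}\le p_aK^{-5}$ for all $a$ and $t$. Moreover,
\begin{equation}\label{eq:balance}
VA(t)=Z(t+1)-Z(t)+\zeta(t),
\end{equation}
where $\E\abs{\zeta_n(t)}\le\delta K^{-1/2}+3\delta K^{-5}$.
\end{lemma}
\begin{IEEEproof}
By Lemmas~\ref{lem:light} and \ref{lem:fluct}, $\E x_a(t)=0$ and $\E x_a(t)^2\le p_a^2$. Also, the event $E_c$ that $c$ is irregular in slot $t$ has probability at most $2mK^{-12}\le K^{-10}$. The vector $x(t)$ is independent of the states of slot $t$. So for $a\in\set A_c$,
\[
\E A_a(t)=p_a-\E[x_a(t)\ind{E_c}],
\]
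and Cauchy--Schwarz gives the first claim.

If $c$ takes action $a$, then
\[
v_a=\eta_c(t)+\bar v_c+\textstyle\sum_{a'\in\set A_c}x_{a'}(t)v_{a'}+e_c(t),
\]
where $e_c(t)=0$ outside $E_c$. On $E_c$, the entries of $e_c(t)$ at adjacent queues have size at most $\nu(2+\sum_{a'\in\set A_c}\abs{x_{a'}(t)})$. Thus each has expected size at most $3\nu K^{-5}$.

Now sum over $c$, using $\sum_c\bar v_c=Vp=0$. By \eqref{eq:gamma}, the first term of \eqref{eq:x} contributes $-(\Gamma_c-W^{(c)}W^{(c)\top})r_c(t)/\beta$. By \eqref{eq:r}, $\eta_c(t)=r_c(t+1)-r_c(t)+\Gamma_cr_c(t)/\beta$. Therefore
\[
VA(t)=\sum_c\bigl[r_c(t+1)-r_c(t)+e_c(t)\bigr]+b_0(t)+Vx^{\rm net}(t).
\]
Telescoping gives
\[
b_0+Vx^{\rm net}=\textstyle\sum_{i=0}^I(\Id+VM_i)(b_i-b_{i+1})+b_{I+1}.
\]
So \eqref{eq:balance} holds with $\zeta=b_{I+1}+\sum_ce_c$. By Lemma~\ref{lem:light}(c) and \eqref{eq:rows}, each entry of $b_{I+1}(t)$ has second moment at most $2\delta^2/T_{I+1}\le\delta^2/K$.
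\end{IEEEproof}

\begin{lemma}\label{lem:path}
If $D\ge0$ and $B_n\ge2D+2\delta$, then on every sample path
\[
\sum_{t<T}d_n(t)\le\sum_{t<T}\Bigl(\abs{\zeta_n(t)}+2\bigl[\abs{Z_n(t+1)}-D\bigr]^+\Bigr).
\]
\end{lemma}
\begin{IEEEproof}
Omit the index $n$. Let $\bar Z(t)$ be the point of $[-D,D]$ nearest to $Z(t)$. By \eqref{eq:balance},
\[
\mu^{\rm in}(t)-\mu^{\rm out}(t)=\bar Z(t+1)-\bar Z(t)+\bar\zeta(t).
\]
Here $\sum_{t<T}\abs{\bar\zeta(t)}$ is at most the claimed bound, because $Z(0)=0$. Put $H(t)=Q^r(t)-\bar Z(t)-D-\delta$, so that $H(0)<0$. It suffices to show that
\begin{equation}\label{eq:pot}
[H(t+1)]^++d(t)\le[H(t)]^++\abs{\bar\zeta(t)}.
\end{equation}

1) If $Q^r(t)<\mu^{\rm out}(t)$, then $d(t)=0$ and $Q^r(t+1)\le\delta$. The left side of \eqref{eq:pot} is zero.

2) Otherwise, $H(t+1)+d(t)\le H(t)+\abs{\bar\zeta(t)}$. This gives \eqref{eq:pot} when $d(t)=0$. When $d(t)>0$, we have $Q^r(t+1)=B-\mu^{\rm out}(t)\ge2D+\delta$. Then $H(t+1)\ge0$, and \eqref{eq:pot} follows again.
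\end{IEEEproof}

\subsection{Performance of the Algorithm}
\begin{theorem}\label{thm:main}
Consider any network of Section~\ref{sec:model}. Let $\sigma_n\ge\delta$ for all $n$, let $\epsilon\in(0,1)$, and let $K$ satisfy \eqref{eq:K}. Let $p$ be attainable with $\sigma$, or more generally feasible for \eqref{eq:prog}. Then there are weights for which the multiscale floating-queue algorithm, with buffer sizes
\[
B_n\le C\sigma_n\sqrt{1+\tau\delta/\smin}\;\ln^2K
\]
for an absolute constant $C$, has the following properties.
\begin{enumerate}
\item It is $\tau$-distributed, with at most $\lceil\log_2K\rceil$ real numbers per message.
\item $\abs{\E A_a(t)-p_a}\le\epsilon p_a$ for every action $a$ and slot $t$.
\item $\frac1T\sum_{t<T}\E d_n(t)\le\epsilon$ for every queue $n$ and every $T\ge1$.
\end{enumerate}
If $p$ is optimal for \eqref{eq:prog}, the expected cost in every slot is at most $f^{\rm(opt)}(\sigma)+\epsilon\sum_ap_a\abs{f_a}$. If $K\ge N+\abs{\set A}$, the weights are obtained from $p$ by at most $N+\abs{\set A}+1$ least-squares problems.
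\end{theorem}
\begin{IEEEproof}
An attainable $p$ is feasible by Theorem~\ref{thm:converse}. Take the weights of Lemma~\ref{lem:weights} and $B_n=\lceil2\lambda\psi_n\rceil+2\delta$. This is $O(\lambda^2\sqrt L\sigma_n)$, so \eqref{eq:L} gives the stated size. Property 1 was shown in Section~\ref{sec:alg}. Property 2 follows from Lemma~\ref{lem:balance}, and together with Theorem~\ref{thm:converse} it gives the cost bound.

Apply Lemma~\ref{lem:path} with $D=\lambda\psi_n$. By Lemmas~\ref{lem:light}(a), \ref{lem:fluct}, and \ref{lem:balance},
\[
\frac1T\sum_{t<T}\E d_n(t)\le\frac{\delta}{\sqrt K}+\frac{3\delta+2\psi_n}{K^5}.
\]
The first term is at most $\epsilon/C_0$ by \eqref{eq:K}. Also $\psi_n=O(\smax\sqrt\tau\ln^{3/2}K)=O(K)$, so the second term is $O(K^{-4})$. The sum is at most $\epsilon$ when $C_0$ is large.
\end{IEEEproof}

The smallest admissible $K$ gives \eqref{eq:intro}. Because every action keeps its frequency, the theorem matches all admission rates, power expenditures, and deliberate drop rates of the reference policy at once. Real backlogs never exceed $B_n$, so Little's law converts the buffer sizes into delay bounds. The guarantees hold from the first slot. The square root is at most $\sqrt2$ whenever $\tau\le\smin/\delta$, so neighbors need to talk only about once in the time it takes $\smin$ packets to arrive at full speed.

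\section{Lower Bounds}\label{sec:lower}
One logarithm is needed already for a single queue. Let $g\ge2$. In each slot, suppose a packet arrives with probability $(1-1/g)/2$, and otherwise one packet may be served. With an infinite buffer, the average backlog is $(g-1)/2$. With a buffer of size $B$, the birth--death formula shows that even greedy service drops packets at rate at least $g^{-1}(\frac{g-1}{g+1})^{B+1}$. So for $\sigma=g$ and $\sigma\epsilon$ small, drop rate $\epsilon$ requires $B=\Omega(\sigma\log(1/(\sigma\epsilon)))$.

A queue left uncontrolled for $\tau$ slots moves by about $\sqrt\tau$, so one might expect slow messages to add only $\sqrt\tau$ to the buffer size. In fact the larger term $\sqrt{\sigma\tau}$ of Theorem~\ref{thm:main} is necessary, up to a logarithm.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $g\ge2$ be a power of two, $\tau\ge1$, and $0<\epsilon\le c_0/(g\sqrt{g\tau})$. There is a network with $m=\nu=3$ and $\Delta=2$ in which:
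\begin{enumerate}
\item A causal reference policy has average cost at most $1/2+\epsilon$ and average backlogs $O(g\ln(g/\epsilon))$.
\item Every $\tau$-distributed policy with average cost at most $1/2+2\epsilon$ and drop rate at most $\epsilon$ per queue needs a buffer of size at least $c_0\sqrt{g\tau}$, however long its messages are.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Number the queues $0,\dots,2g$ and the controllers $0,\dots,2g+1$. Controller $0$ has state $S_0(t)=\pm1$ with mean $1/(2g)$. In state $+1$ it must admit a packet to queue $0$, and in state $-1$ it may remove one. Every other controller has one state and may idle or \emph{fire}. Firing controller $j$ removes one packet from queue $j-1$ to the outside. It also admits two new packets to queue $j$ if $j\le\log_2g$, and one if $\log_2g<j\le2g$. Firing controller $2g+1$ costs $1$. All other actions are free.

1) Let $\Theta=\lceil16g\ln(128g^3/\epsilon)\rceil$. Start with $Q_0(0)=\Theta$ and the other queues empty. Controller $0$ serves whenever it can. Controller $1$ holds a credit in $[0,1)$, initially zero, and $U$ denotes $Q_0$ minus the credit. The credit grows by $1/g$ in each slot with $U\ge\Theta$. When it reaches $1$, the controller fires and resets it. The other controllers fire whenever their input queue is nonempty.

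Firings of controller $1$ are at least $g$ slots apart. Each causes a run of $\min[2^{j-1},g]$ consecutive firings of controller $j$, starting $j-1$ slots later. So $Q_j\le2g$ for $j\ge1$.

The process $Y=\abs{U-\Theta}$ has steps of size at most $2$, and drift at most $-1/(2g)$ when $Y\ge2$. Since $e^x\le1+x+x^2$ for $\abs x\le1$,
\[
\E e^{Y(t+1)/(16g)}\le\bigl(1-\tfrac1{64g^2}\bigr)\E e^{Y(t)/(16g)}+2.
\]
Thus $\E e^{Y(t)/(16g)}\le128g^2$ for all $t$. It follows that $\E Q_0(t)=O(\Theta)$ and $\prob{Q_0(t)=0}\le\epsilon/g$. Controller $1$ therefore fires at rate at most $1/(2g)+\epsilon/g$, and each firing leads to a total cost of $g$.

2) Let all buffers have size at most $B$, and give queue $j$ the value $w_j=\max[2^{-j},1/g]$. Then $\sum_jw_j\le4$. The net effect of firing any of the controllers $1,\dots,2g$ has value zero.

Consider a window of $g$ exchanges, that is, $T=g\tau$ slots. Let $\Xi$ be the sum of $S_0(t)$ over the window, and let $F$ count the firings of the last controller. All arrivals are real, so the number of drops in the window is at least $[\Xi-F/g-4B]^+$.

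Information advances by one controller per exchange, so $F$ is independent of $\Xi$. Restricting to the event $\Xi\ge\E\Xi$ shows that the expected number of drops is at least
\[
\E[\Xi-\E\Xi]^++\prob{\Xi\ge\E\Xi}\Bigl(\frac T{2g}-\frac{\E F}g-4B\Bigr).
\]
The inequality $\E\abs Y\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}$, applied to $Y=\Xi-\E\Xi$, shows that the first term is at least $c_1\sqrt T$ for an absolute $c_1>0$. Averaging over consecutive windows gives
\[
(2g+1)\epsilon T\ge c_1\sqrt T-2\epsilon T/g-4B.
\]
Hence $4B\ge c_1\sqrt T-3g\epsilon T$, and $c_0=c_1/8$ suffices.
\end{IEEEproof}

Suppose that $m,\nu,\Delta$ are bounded, all $\sigma_n=\sigma$, and $\epsilon$ is a sufficiently small inverse polynomial in $\sigma\tau$. The two lower bounds and Theorem~\ref{thm:main} then show that the worst-case buffer requirement of distributed control is $\sigma+\sqrt{\sigma\tau}$, up to powers of $\log(\sigma\tau)$.

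\section{Conclusion}\label{sec:conc}
For networks of independent local controllers with known i.i.d.\ statistics, one exchange per slot between neighbors is enough to match any centralized policy. The price is a drop rate $\epsilon$ and a squared logarithmic factor in buffer size, which does not depend on the size or diameter of the network. The price of slower messages is determined up to logarithms.

The constants have not been optimized, and the true power of the logarithm lies between one and two. For a fixed network that meets the assumptions of \cite{SN}, the $O(\log(1/\epsilon))$ buffer of that paper is smaller as $\epsilon\to0$. Correlated states, interference between controllers, quantized messages, and distributed learning of the parameters are not treated here.

\appendix
This appendix proves Theorem~\ref{thm:converse}. It replaces the reference policy by a stationary process, measures the linear response of that process to the states, and reads the matrices $X_i$ off the Fourier transform of the response. Of the earlier lemmas it uses only Lemma~\ref{lem:light}.

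\begin{lemma}\label{lem:stat}
Let $p$ be attainable with $\sigma$. Then $Vp=0$, and there is a stationary process $(S(t),A(t),Q(t))_{t\in\mathbb Z}$ in which the states have their original joint law, the actions are allowed by the states, and
\[
\E A(t)=p,\qquad0\le Q_n(t)\le\delta K,\qquad\E Q_n(t)\le\sigma_n.
\]
The vector $e(t)=Q(t+1)-Q(t)-VA(t)$ satisfies $\abs{e_n(t)}\le\delta K$ and $\E\abs{e_n(t)}\le2\sigma_n/K$.
\end{lemma}
\begin{IEEEproof}
Take horizons $T$ along which the action frequencies tend to $p$. Record the states and actions in $K$ consecutive slots, starting at a uniformly random time below $T$. The record takes finitely many values, so its law converges along a subsequence.

For $0\le t\le K$, let $Q_n^\circ(t)$ be the net input of queue $n$ in the first $t$ recorded slots, minus the minimum of this quantity over $0\le t\le K$. It is a function of the record, lies in $[0,\delta K]$, and is at most the true backlog. By \eqref{eq:ref}, the limiting law has $\E Q_n^\circ(t)\le\sigma_n$. It also has $\E A(t)=p$ in each slot. So $K\abs{(Vp)_n}=\abs{\E[Q_n^\circ(K)-Q_n^\circ(0)]}\le\sigma_n$. This holds for every record length, and hence $Vp=0$.

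Concatenate independent copies of the limiting record, use $Q^\circ(0),\dots,Q^\circ(K-1)$ as the backlogs, and shift time by an independent uniform element of $\{0,\dots,K-1\}$. Then $e(t)$ vanishes except in the last slot of a copy, where it is $Q^\circ(0)$ of the next copy minus $Q^\circ(K)$ of the current one.
\end{IEEEproof}

In particular, $p$ satisfies the linear constraints of \eqref{eq:prog}. For the stationary process, put $\eta_c(t)=\bar v_{S_c(t)}-\bar v_c$. Its covariance is $\Lambda_c=W^{(c)}W^{(c)\top}$. Define $R_c$, $r_c$, and $u$ from these as before Lemma~\ref{lem:light}, and let $\eta=\sum_c\eta_c$.

\begin{lemma}\label{lem:rare}
There are processes $\tilde A(t)$ and $\tilde e(t)$, jointly stationary with the above, such that each $\tilde A(t)$ is a correction and
\begin{equation}\label{eq:statbal}
Q(t+1)-Q(t)=\eta(t)+V\tilde A(t)+\tilde e(t).
\end{equation}
They satisfy $\abs{\tilde e_n}\le2\delta K$, $\E\abs{\tilde e_n}\le6\sigma_n/K$, $\abs{\tilde A_a}\le1$, and $\E\abs{\tilde A_a}\le4p_a$. Moreover, $\tilde A_a=0$ if $p_a<K^{-4}$.
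\end{lemma}
\begin{IEEEproof}
Call $a\in\set A_s$ \emph{rare} if $p_a<K^{-2}\pi_s$ or $\pi_s<K^{-2}$. Replace each rare action by a fixed most frequent action of its state. Let $A'(t)$ indicate the new actions, and let $p'=\E A'(t)$. For $a\in\set A_s$ and $s\in\set S_c$, set
\[
\tilde A_a(t)=A'_a(t)-(p'_a/\pi_s)\ind{S_c(t)=s}.
\]
This is a correction, and it vanishes on rare actions. Any other action has $p_a\ge K^{-4}$. It also has $p'_a\le2p_a$, because a most frequent action has $p_a\ge\pi_s/m$ and gains at most $mK^{-2}\pi_s$. Hence $\E\abs{\tilde A_a}\le2p'_a\le4p_a$.

Let $D_c(t)$ be the net effect of the old action of $c$ minus that of the new one. Its entries have size at most $2\nu$, and it is nonzero with probability at most $mK^{-2}\le1/K$. Since $\sum_c\bar v_c=0$, equation \eqref{eq:statbal} holds with
\[
\tilde e(t)=e(t)+\textstyle\sum_c\bigl(D_c(t)-\E[D_c(t)\mid S_c(t)]\bigr).
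\]
At most $\Delta$ controllers contribute to coordinate $n$. So $\abs{\tilde e_n}\le\delta K+4\delta$ and $\E\abs{\tilde e_n}\le(2\sigma_n+4\delta)/K$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
1) \emph{Linear responses.} Let $\chi(t)$ be a scalar process, jointly stationary with the states, with $\abs\chi\le U$. For a finitely supported sequence $\phi$ with $\sum_t\norm{\phi(t)}^2=1$, stationarity gives
\[
\textstyle\sum_t\phi(t)^\top\E[\chi(t)u(1)]=\E[\chi(0)Y],
\]
where $Y=\sum_t\phi(t)^\top u(1-t)$ is $1$-light. Split this expectation according to whether $\abs Y\le\lambda$, apply Lemma~\ref{lem:light}(a), and take the supremum over $\phi$. This yields
\begin{equation}\label{eq:level}
\Bigl(\sum_{t\in\mathbb Z}\norm{\E[\chi(t)u(1)]}^2\Bigr)^{1/2}\le\lambda\E\abs\chi+UK^{-5}.
\end{equation}
No causality of $\chi$ is used.

Define the matrix sequences
\begin{gather*}
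G(t)=\E[Q(t)u(1)^\top],\qquad H(t)=\E[\tilde A(t)u(1)^\top],\\
E(t)=\E[\tilde e(t)u(1)^\top].
\end{gather*}
Write $\norm{G_n}_2=(\sum_t\norm{G(t)_n}^2)^{1/2}$, and likewise for other sequences. By \eqref{eq:level} and Lemmas~\ref{lem:stat} and \ref{lem:rare},
\begin{equation}\label{eq:resp}
\norm{G_n}_2\le2\lambda\sigma_n,\quad\norm{H_a}_2\le5\lambda p_a,\quad\norm{E_n}_2\le\frac{7\lambda\sigma_n}K.
\end{equation}
The columns of $H(t)$ are corrections.

2) \emph{Balance equation.} Block $c$ of $\E[\eta(t)u(1)^\top]$ equals $(\Id-R_c)R_c^{-t}W^{(c)}$ for $t\le0$, and it is zero for $t\ge1$. Let $G'(t)$ have blocks $R_c^{1-t}W^{(c)}$ for $t\le0$, and let $G'(t)=0$ for $t\ge1$. Then
\[
G'(t+1)-G'(t)=\E[\eta(t)u(1)^\top]-\ind{t=0}W.
\]
Also $\norm{G'_n}_2^2=\sum_c\sum_{j\ge1}(R_c^{2j}\Lambda_c)_{nn}\le\Delta\beta\le(8\lambda\delta)^2$. So $\tilde G=G-G'$ has $\norm{\tilde G_n}_2\le10\lambda\sigma_n$. Multiplying \eqref{eq:statbal} by $u(1)^\top$ and taking expectations gives
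\[
\tilde G(t+1)-\tilde G(t)=\ind{t=0}W+VH(t)+E(t).
\]

3) \emph{Time scales.} Let $\hat G,\hat H,\hat E$ be the Fourier transforms of the square summable sequences $\tilde G,H,E$, with the convention $\hat H(\theta)=\sum_tH(t)e^{-\imath t\theta}$. For almost every $\theta$,
\begin{equation}\label{eq:fourier}
W+V\hat H(\theta)=(e^{\imath\theta}-1)\hat G(\theta)-\hat E(\theta).
\end{equation}
The bands $\Omega_i=(1/h_i,2/h_i]$, $1\le i\le I$, are disjoint subsets of $(0,\pi)$. Define
\[
X_i=h_i\int_{\Omega_i}\operatorname{Re}\hat H(\theta)\,d\theta.
\]
The columns of $X_i$ are corrections. By Cauchy--Schwarz, Parseval's identity for real sequences, and \eqref{eq:resp},
\[
\sum_i\frac{\norm{(X_i)_a}^2}{h_i}\le\int_0^\pi\norm{\hat H(\theta)_a}^2d\theta\le25\pi\lambda^2p_a^2,
\]
which implies \eqref{eq:ca}. The matrix $W+VX_i$ is the average over $\Omega_i$ of the real part of the right side of \eqref{eq:fourier}. On that band, $\abs{e^{\imath\theta}-1}\le2/h_i$, and $h_i<2K$. Hence
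\begin{align*}
&\sum_ih_i\norm{(W+VX_i)_n}^2\\
&\quad\le\int_0^\pi\bigl(2\norm{\hat G(\theta)_n}+2K\norm{\hat E(\theta)_n}\bigr)^2d\theta\\
&\quad\le\pi(20+14)^2\lambda^2\sigma_n^2\le\kappa^2\sigma_n^2.
\end{align*}
This is \eqref{eq:cq}, so $(p,X_1,\dots,X_I)$ is feasible.
\end{IEEEproof}

\end{document}
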